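# Federated Learning with Arbitrary Client Arrivals: The Optimal Rate Is 1/log T

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous federated learning lets clients take part whenever they are ready. However, known convergence guarantees either restrict the order of arrivals or stop at an error floor. We determine what is achievable when nothing is assumed about that order. We develop TreeBuff, a buffered algorithm that keeps one hidden state per time scale and takes one noisy, quantized and stale gradient from each client. For smooth non-convex losses, its models are stationary for the clients that receive them, with mean squared gradient $O(1/\log T)$ after $T$ arrivals. This holds without bounded gradients or bounded heterogeneity, even if the arrivals react to the models. We also prove that the rate is optimal. No algorithm can improve it for any weighted average of the client losses, even when the weights are chosen in hindsight, the losses are strongly convex, and the dimension is $O(\log^3T)$. As consequences, we obtain the optimal swap regret for well-conditioned losses in high dimension, and dimension-free learning of first-order correlated equilibria in non-convex games.

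## I. Introduction

In cross-device federated learning (FL), the server does not decide who participates. A device joins when it is idle and connected, returns an update, and may never be seen again. Time zones, usage habits and hardware influence both when a client arrives and what data it holds.

Asynchronous algorithms such as FedBuff [2] and its quantized extension QAFeL [1] are designed for this setting. Ortega and Jafarkhani [1] state an $O(1/\sqrt T)$ rate for QAFeL on a weighted objective $f=\sum_n w_nF_n$, for an arbitrary distribution of client updates. That is the guarantee one would want, but it does not hold. The first lemma in the appendix of [1] bounds $\|\nabla f(x)-\nabla F_k(y)\|^2$ by $2L^2\|x-y\|^2$, which omits a term $2B$, where $B$ bounds the heterogeneity.

For weights fixed in advance, an error floor is known to be unavoidable [6]. It is natural to hope that this is only a matter of weights, and that a good algorithm converges for the objective defined by the clients that actually arrive. We show that such an algorithm exists, but that it needs exponentially more arrivals. For smoothness $L$ and initial loss $\Delta$, reaching squared gradient norm $\varepsilon$ takes $\Theta(L\Delta/\varepsilon)$ gradients of a fixed loss. Under arbitrary arrivals, it takes $2^{\Theta(L\Delta/\varepsilon)}$.

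### A. Related work

*1) Client participation in FL.* Convergence for a fixed objective has been proved under uniform arrivals [2], bounded absences [3], participation that balances out over windows [4], and stochastic models of availability [5]. Without such conditions, the bounds contain an additive term of order $B$ [6], [7]. The lower bound of [6] concerns prescribed weights, so it does not exclude fast convergence for other weights.

*2) Online non-convex learning.* Hazan, Singh and Zhang [8] measure stationarity for the average loss over a window of rounds. They allow arbitrary sequences, but their algorithm queries past losses again at new points. In FL, those clients have left. With instantaneous feedback only, the bounds of Guan, Zhou and Liang [9] require the losses to vary slowly. For non-convex games, efficient learning is known against structured families of local deviations [10], [11].

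*3) Forecasting on many time scales.* Drucker [12] showed that the mean of a bounded scalar sequence can be predicted over a future window of random length. Qiao and Valiant [13] proved that the optimal squared error is $\Theta(1/\log T)$. This does not settle our problem, because the sequence to be predicted, $\nabla F_t(x)$, changes with the model $x$.

We take the layout of our algorithm from the swap regret reductions of Dagan et al. [14] and Peng and Rubinstein [15], which were later used for calibration [16], [17]. They run one learner per time scale and play a random one. Each learner must compete with the best fixed model, which is intractable for non-convex losses. For convex Lipschitz losses on a ball, they give average swap regret $O(\log\log T/\log T)$. The lower bounds in [14], [15], [18] also use trees. They concern linear losses and have higher powers of $\log T$.

### B. Contributions

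**Table I. Related work comparison.**

| Work | Arrivals | Non-convex | Past clients not needed | Target | Error |
|---|---|---|---|---|---|
| [2] | uniform | yes | yes | fixed weights | $O(1/\sqrt T)$ |
| [6], [7] | arbitrary | yes | yes | fixed weights | floor of order $B$ |
| [8] | arbitrary | yes | no | past window | vanishes with window length |
| [9] | slowly varying | yes | yes | current loss | depends on variation |
| [14], [15] | arbitrary | no | yes | served clients | $O(\log\log T/\log T)$ |
| This work | arbitrary | yes | yes | served clients, next window, or any weights | $\Theta(1/\log T)$ |

Our main contributions are:

1. We introduce TreeBuff and prove the rate $O(L\Delta/\log T)$. To our knowledge, it is the first vanishing stationarity guarantee for arbitrary non-convex sequences with one gradient per client.
2. We prove a matching lower bound for the weakest goal, stationarity for some weights. Local steps do not help, unless most of the weight is put on a single client.
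3. We show that staleness $\tau$ changes the optimal rate for the served clients to $\Theta(L\Delta/\log(T/\tau))$.
4. We derive consequences for finite populations, swap regret and non-convex games.

Section II describes the model and the algorithm. Section III proves the upper and lower bounds, using lemmas from Appendix A. Section IV gives the consequences, and Section V concludes.

## II. System model

### A. Arrival and quantizer model

Time is counted in arrivals $t=1,\dots,T$. At time $t$, the environment chooses a client with loss $F_t:\mathbb R^d\to\mathbb R$. The choice may depend on the whole past, including the state of the server. We write $\mathcal H_t$ for the history up to and including this choice.

The server then *serves* a model $x_t$, using fresh randomness and without seeing $F_t$. The client computes a stochastic gradient at $x_t$, applies an unbiased quantizer, and sends the result $u_t$.

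The server quantizer $Q_s$ may be biased. As in [1], we require $\mathbb E\|Q_s(v)-v\|^2\le(1-\delta_s)\|v\|^2$ for all $v$, with $\delta_s\in(0,1]$, and all clients receive every broadcast.

### B. Proposed algorithm

TreeBuff has $J$ levels and a step size $\eta$. Let
$$W=\lfloor T/2^{J-1}\rfloor,\qquad W_j=2^{J-j}W .$$
Level $j\in\{1,\dots,J\}$ partitions $\{1,\dots,W_1\}$ into consecutive *windows* of length $W_j$. A window $I$ of level $j<J$ has a first half $I_0$ and a second half $I_1$, both of level $j+1$.

Each window $I$ has a model $x_I$, fixed before $I$ starts. The models of the $J$ current windows are the hidden states. At time $t$, the server draws a uniform level $j_t$ and serves the hidden state of that level. Arrivals after time $W_1$ receive the initial model $x^0$.

For a window $I$ of level $j$, let $I^-$ be $I$ without its last $\tau$ arrivals, where $\tau$ is the staleness bound. Its buffer holds
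$$\bar g_I=\frac{J}{|I|}\sum_{t\in I^-}\mathbf 1\{j_t=j\}\,u_t. \tag{1}$$
When a first half $I_0$ ends, the server conveys $\bar g_{I_0}$ by the hidden-state recursion of [1]. Starting from $s=0$, it broadcasts $q=Q_s(\bar g_{I_0}-s)$, and everyone sets $s\leftarrow s+q$. After $\lceil5/\delta_s\rceil$ repetitions, the result $s_{I_0}$ satisfies
$$\mathbb E\|s_{I_0}-\bar g_{I_0}\|^2\le e^{-5}\,\mathbb E\|\bar g_{I_0}\|^2. \tag{2}$$
The window of level 1 has model $x^0$, and the others are defined by
$$x_{I_0}=x_I,\qquad x_{I_1}=x_I-\eta\,s_{I_0}. \tag{3}$$

Thus every model is reached from $x^0$ by fewer than $J$ buffered steps, with buffers of decreasing length. A step is discarded when the window in which it was taken ends. The server uses only the sums (1), and no client identities. Appendix B gives the pseudocode.

## III. Algorithm analysis

### A. Problem formulation

**Assumption 1 (Losses).** Each $F_t$ is nonnegative, has an $L$-Lipschitz gradient, and satisfies $F_t(x^0)\le\Delta$.

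**Assumption 2 (Updates).** Given $\mathcal H_t$ and the server's draw at time $t$, the update $u_t$ has mean $\nabla F_t(x_t)$ and second moment at most $(1+\omega)(\|\nabla F_t(x_t)\|^2+\sigma^2)$.

Here $\sigma^2$ is the gradient variance and $\omega\ge0$ is the relative variance of the client quantizer, which is $1-\delta_c$ in [1].

**Assumption 3 (Staleness).** The update $u_t$ reaches the server before arrival $t+\tau+1$. Delays are otherwise arbitrary.

Every nonnegative $L$-smooth function $F$ satisfies
$$\|\nabla F(x)\|^2\le2LF(x), \tag{4}$$
as one sees by taking a gradient step of size $1/L$.

For a probability vector $\mu$ on the arrivals, let $f_\mu=\sum_t\mu_tF_t$. We write $f_I$ when $\mu$ is uniform on $I$. We consider three goals.

- **Some weights.** Output a model $x$ for which $\min_\mu\|\nabla f_\mu(x)\|^2$ is small.
- **The next clients.** Announce a model $x$ and a window $I$, before $I$ starts, so that $\|\nabla f_I(x)\|^2$ is small.
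- **The served clients.** Make each served model nearly stationary for the clients that receive it.

**Definition.** Let $n_x=|\{t:x_t=x\}|$. The *calibrated error* is
$$\mathcal E_T=\frac1T\sum_{x:\,n_x>0}n_x\,\Big\|\frac1{n_x}\sum_{t:\,x_t=x}\nabla F_t(x)\Big\|^2. \tag{5}$$

This measures the third goal. For quadratic losses, it is the squared calibration score of forecasting [19]. It also extends the ergodic rate of [1]. If distinct models are each served to $K$ consecutive clients drawn independently with probabilities $w_n$, then $\mathbb E\,\mathcal E_T$ exceeds the average of $\mathbb E\|\nabla f(x_t)\|^2$ by at most $B/K$.

Each of the last two goals implies the first. We will also use that splitting a group in (5) cannot decrease the sum, since $\|a+b\|^2/(m+n)\le\|a\|^2/m+\|b\|^2/n$.

### B. Convergence analysis for TreeBuff

**Theorem 1.** Let Assumptions 1–3 hold, let $\eta=1/(12L)$, and suppose $W\ge8(J^2+J\omega+\tau)$. Let $I$ be a uniform window of a uniform level, drawn independently of the run. Then
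$$\mathbb E\|\nabla f_I(x_I)\|^2\le200\Big(\frac{L\Delta}J+\frac{(1+\omega)\sigma^2}W\Big),\qquad 
\mathbb E\,\mathcal E_T\le800\Big(\frac{L\Delta}J+\frac{(1+\omega)\sigma^2}W\Big).$$

*Proof.* Instead of summing a descent inequality over time, we sum one over levels. Define the potential
$$\Psi(f,x)=f(x)-\eta\|\nabla f(x)\|^2 .$$
Let $V_j$ and $R_j$ be the averages of $\mathbb Ef_I(x_I)$ and $\mathbb E\|\nabla f_I(x_I)\|^2$ over the windows of level $j$, and let $\Psi_j=V_j-\eta R_j$. These are finite by induction on $j$, since $F_t(x)\le2\Delta+L\|x-x^0\|^2$. By (4),
$$R_j\le2LV_j,\qquad \tfrac56V_j\le\Psi_j\le V_j,\qquad\Psi_1\le\Delta .$$

Fix a window $I$ of level $j<J$. Put $g_i=\nabla f_{I_i}(x_I)$, $\zeta=\bar g_{I_0}-g_0$ and $\xi=s_{I_0}-g_0$. Since $e^{-5}<1/56$, (2) gives
$$\mathbb E\|\xi\|^2\le\big(2+\tfrac1{14}\big)\mathbb E\|\zeta\|^2+\tfrac1{14}\mathbb E\|g_0\|^2 .$$
Lemma A.1 holds for every realization, so it applies even if $f_{I_1}$ depends on $x_{I_1}$. Together with $\|g_0\|^2+\|g_1\|^2\ge2\|\nabla f_I(x_I)\|^2$, it yields
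$$\tfrac12\mathbb E\big[\Psi(f_{I_0},x_{I_0})+\Psi(f_{I_1},x_{I_1})\big]\le\mathbb E\Big[\Psi(f_I,x_I)-\frac\eta8\|\nabla f_I(x_I)\|^2+2\eta\|\zeta\|^2\Big]. \tag{6}$$

Let $A=J(1+\omega)+\tau$, so that $W\ge8A$. Nonnegativity gives $f_{I_0}(x_{I_0})\le2f_I(x_I)$. By Lemma A.2, the average of $\mathbb E\|\zeta\|^2$ over level $j$ is therefore at most
$$\frac2{W_{j+1}}\big(J(1+\omega)\sigma^2+4LAV_j\big). \tag{7}$$
Averaging (6) over the level, we obtain
$$\Psi_{j+1}\le\Psi_j-\frac\eta8R_j+\frac{2A}{W_{j+1}}\Psi_j+\frac{4\eta J(1+\omega)\sigma^2}{W_{j+1}} .$$
Let $\Lambda=\Delta+J(1+\omega)\sigma^2/(LW)$. Since $\sum_j1/W_j\le2/W$, summing gives, for every $k\le J$,
$$\Psi_k+\frac\eta8\sum_{j<k}R_j\le\Lambda+\frac12\max_j\Psi_j .$$
Hence $\max_j\Psi_j\le2\Lambda$ and $\sum_{j<J}R_j\le192L\Lambda$. Adding $R_J\le2LV_J$, we have
$$V_j\le2.4\Lambda,\qquad\sum_{j=1}^JR_j\le197L\Lambda. \tag{8}$$
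This proves the first bound.

For the second bound, we first control $\Gamma_I=\sqrt{2L\Delta}+L\|x_I-x^0\|$. By (4), (7) and (8), the level averages of $\mathbb E\|g_0\|^2$ and $\mathbb E\|\zeta\|^2$ are at most $9.6L\Lambda$ and $4.4L\Lambda$. By (2), the level average of $\mathbb E\|s_{I_0}\|^2$ is then at most $36L\Lambda$. The ancestors of a uniform window are uniform in their levels. Minkowski's inequality and (3) thus bound the level average of $\mathbb E\Gamma_I^2$ by $(\sqrt2+J/2)^2L\Lambda\le4J^2L\Lambda$.

Now split the groups in (5) according to the window whose model was served, and apply Lemma A.3. Fewer than $T/W$ arrivals come after time $W_1$, and each contributes at most $2L\Delta/T$. Therefore
$$\mathbb E\,\mathcal E_T\le\frac4J\sum_jR_j+\sum_j\frac{8LV_j}{W_j}+2J^2e^{-J}L\Lambda+\frac{2L\Delta}W\le(788+5+3+1)\frac{L\Lambda}J.\qquad\blacksquare$$

**Corollary 2 (Order of complexity).** Let $T_0=T/(1+\tau+\omega)$. For a suitable $J$, both errors in Theorem 1 are
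$$O\Big(\frac{L\Delta}{\log(2+T_0)}\Big)+O\Big(\sigma^2\sqrt{\frac{1+\omega}T}\Big).$$

*Proof.* Take $J=\lceil\frac12\log_2T_0\rceil$. Then $W\ge\frac12(1+\tau+\omega)\sqrt{T_0}$, so Theorem 1 applies once $T_0$ exceeds an absolute constant. Otherwise take $J=1$, which always serves $x^0$ and has error at most $2L\Delta$. ∎

We note the following.

- The bound does not depend on the dimension, the number of clients, or their heterogeneity.
- Staleness and client quantization add inside the logarithm. Values up to $T^{0.99}$ change the first term by only a constant factor.
- The server quantizer affects only the number of broadcasts, which is $O(\sqrt T/\delta_s)$.

### C. Lower bounds

Let $x^0=0$. We call a sequence of losses *regular* if it satisfies Assumption 1, each loss is $L/2$-strongly convex, and $\|\nabla F_t(x)-\nabla F_{t'}(x)\|^2\le B$ for all $t,t',x$. The last condition implies the heterogeneity assumption of [1] for every choice of weights. Below, $c$ and $C$ are positive absolute constants, and the sequence is drawn before the algorithm starts.

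A *$P$-query algorithm* is any randomized procedure in which client $t$ evaluates $F_t$ and $\nabla F_t$ exactly at up to $P$ adaptively chosen points, before client $t+1$ arrives. Communication, memory and computation are unlimited.

**Theorem 3 (No weights converge faster).** Let $d\ge C\log^2(2T)\log(2PT)$. There is a distribution over regular sequences such that, with probability at least $0.9$, the output $x$ of any $P$-query algorithm satisfies
$$\|\nabla f_\mu(x)\|^2\ge c\,\frac{\min\{L\Delta,B\}}{\log(2T)}$$
simultaneously for all $\mu$ with $\max_t\mu_t\le2/3$. If $P=1$, this holds for all $\mu$.

For $P=1$ and $B\ge L\Delta$, Theorems 1 and 3 show that all three goals have the optimal rate $\Theta(L\Delta/\log T)$. For large $P$ some restriction on $\mu$ is needed, since one client can minimize its own loss. For the last two goals, even full information does not help.

**Theorem 4 (Full information and staleness).** Let $d\ge C\log^3(2T)$, and suppose each client reports its entire loss function. There are delays satisfying Assumption 3 and a distribution over regular sequences such that, for any algorithm, with probability at least $0.9$,
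$$\|\nabla f_\mu(x_t)\|^2\ge c\,\frac{\min\{L\Delta,B\}}{\log(2+T/(1+\tau))}$$
for all $t$ and all $\mu$ supported on $\{t,\dots,T\}$. In particular, $\mathcal E_T$ obeys the same bound.

Both proofs hide random directions behind flat regions, as in [20], [21]. Those works use one long chain of directions. We use one short chain for each dyadic interval of time, with links that become available in the wrong order.

**Construction.** Take $n$ consecutive *blocks* of arrivals and a balanced binary tree of intervals on $\{1,\dots,n\}$. The tree has fewer than $2n$ nodes, and each block lies in at most $M=1+\lceil\log_2n\rceil$ of them. Give each node $I$ three independent uniform unit vectors $a_I,b_I,c_I\in\mathbb R^d$.

In block $k$, every node $I$ contributes one *link*, an ordered pair (tail, head):

| Position of $k$ | before $I$ | in $I$ | after $I$ |
|---|---|---|---|
| Link | $(a_I,c_I)$ | $(b_I,c_I)$ | $(a_I,b_I)$ |

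There is one exception. If $P=1$ and $I$ is the leaf $\{k\}$, the link is $(a_I,c_I)$.

Fix a nondecreasing $C^2$ function $\psi_0$ that vanishes exactly on $(-\infty,0]$ and has $|\psi_0|,|\psi_0'|,|\psi_0''|\le1$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,9]$ and 0 on $[16,\infty)$. For constants $\beta,\gamma>0$, put $\psi(y)=\psi_0(y-\gamma)$, $\chi(x)=\chi_0(\|x\|^2/M)$, and
$$z_k=\sum_{I\ni k}a_I,\qquad H_k(x)=\sum_{\text{links }(u,v)\text{ of block }k}\psi(\langle u,x\rangle)\sin\langle v,x\rangle,$$
$$G_k(x)=\tfrac12\|x-z_k\|^2-\beta\chi(x)H_k(x)+M. \tag{9}$$
Let $\tilde G_k$ be the same function with only the "after" links. A link $(u,v)$ is *dead* at $x$ if $\langle u,x\rangle\le\gamma$, and *live* otherwise. The term of a dead link vanishes at $x$, along with its first two derivatives.

The idea is as follows. Weight on $I$ forces a stationary point to have a component along $a_I$. Weight before $I$ then forces a component along $c_I$. Weight after $I$ does the same through $b_I$. However, each link into $c_I$ disappears before its tail can be probed, so $c_I$ is never revealed.

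Let $m=\lceil32M/\gamma^2\rceil$. We call the vectors *incoherent* if all their pairwise inner products are at most $\gamma/(2m)$ in absolute value. With the absolute constant $C_0$ of Lemma A.4, which does not depend on $\gamma$, set
$$\beta=\min\Big\{\frac1{100},\frac1{10C_0}\Big\},\quad\theta=\frac{\beta\psi_0(1/5)}{12},\quad\theta'=\frac{\beta\psi_0(\theta/2)}6,\quad\gamma=\frac{\min\{\theta,\theta'\}}8. \tag{10}$$

For $t$ in block $k$, define
$$F_t(x)=0.9L\lambda^2G_k(x/\lambda),\qquad L^2\lambda^2=\frac{\min\{L\Delta,B\}}{16M},$$
with $\tilde G_k$ in place of $G_k$ for Theorem 4. By Lemma A.4, the sequence is regular when the vectors are incoherent. Otherwise we replace every loss by $\frac L2\|x\|^2$. After undoing the scaling, it suffices to show that the relevant gradients of mixtures of (9) have norm greater than $\gamma$.

We use two more facts. First, for a uniform unit vector $v$ independent of $x$, we have [22]
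$$\Pr\big(|\langle v,x\rangle|>\epsilon\|x\|\big)\le2e^{-d\epsilon^2/2}. \tag{11}$$
Second, every probability vector $\mu$ on the blocks has a *central node*: a node $I$ with $\mu(I)\ge1/3$ that is a leaf or has $\mu(I)\le2/3$. To find one, start at the root and move to the heavier child until one of these two conditions holds.

*Proof of Theorem 3.* Let each block be one arrival, so $n=T$. Let $\mathcal V_t$ be the set of vectors that appear in $\tilde G_1,\dots,\tilde G_t$:
$$\mathcal V_t=\{a_I:\min I\le t\}\cup\{b_I:\max I<t\}.$$
First run the algorithm with answers computed from $\tilde G_t$. Given its random seed, each query of client $t$ is a function of $\mathcal V_t$. The first such query is a function of $\mathcal V_{t-1}$, and the output is a function of $\mathcal V_T$.

Consider the following event. The vectors are incoherent, and each query or output $x$ with $\|x\|\le4\sqrt M$ has $|\langle v,x\rangle|\le\gamma$ for every vector $v$ outside the set just assigned to it. By (11), this event fails with probability at most
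$$2(6T)^2e^{-d\gamma^2/(8m^2)}+12T(PT+1)e^{-d\gamma^2/(32M)}.$$
Since $m=O(M)=O(\log2T)$, this is at most $0.1$ for large $C$.

On this event, $G_t$ and $\tilde G_t$ have the same value and gradient at every query $x$ of client $t$. If $\|x\|>4\sqrt M$, this holds because $\chi$ vanishes near $x$. Otherwise, every omitted link is dead. Indeed, its tail is $a_I$ with $\min I>t$, or $b_I$ with $t\in I$, or, when $P=1$, the vector $a_{\{t\}}\notin\mathcal V_{t-1}$. By induction over the queries, the true run coincides with this one.

The set $\mathcal V_T$ contains no $c_I$. So the output satisfies either $\|x\|>4\sqrt M$, or $|\langle c_I,x\rangle|\le\gamma$ for all $I$. Take any permitted $\mu$ and a central node $I$. Then $\mu(I)\le2/3$, or else $I$ is a leaf and $P=1$. Lemma A.5(c) and the norm bound in that lemma give $\|\sum_t\mu_t\nabla G_t(x)\|>\gamma$. ∎

*Proof of Theorem 4.* Use $n=\lceil T/(\tau+1)\rceil$ blocks of at most $\tau+1$ arrivals, and deliver all reports of a block at its end. A model $x$ served in block $k$ is a function of the seed and $\mathcal V_{k-1}$. As above, with probability at least $0.9$, the vectors are incoherent and every such $x$ with $\|x\|\le4\sqrt M$ has $|\langle v,x\rangle|\le\gamma$ for all $v\notin\mathcal V_{k-1}$.

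Suppose that $\|\sum_l\mu_l\nabla\tilde G_l(x)\|\le\gamma$ for some $\mu$ supported on blocks $l\ge k$, and let $I$ be a central node. By Lemma A.5(a), $\|x\|<3\sqrt M$ and $\langle a_I,x\rangle>\gamma$. Hence $a_I\in\mathcal V_{k-1}$, and so $\min I<k\le\max I$.

It follows that $I$ is not a leaf and that $\mu$ has no mass before $I$. The mass after $I$ is then at least $1/3$, and Lemma A.5(b) gives $\langle b_I,x\rangle>\gamma$. This contradicts $b_I\notin\mathcal V_{k-1}$.

For $\mathcal E_T$, apply the result to each served model at the first time it is served. ∎

## IV. Results and discussion

We report no experiments. This section derives consequences of the theorems, with exact gradients and no staleness.

### A. Finite populations

Suppose there are $N\ge2$ clients, each arriving at least once, and we seek stationarity for weights that give no client more than $2/3$. In sufficiently high dimension, the optimal error is $\Theta(L\Delta/\log N)$, however large $T$ is.

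For the upper bound, run TreeBuff on the first arrival of each client. For the lower bound, let the arrivals of each client be consecutive, and apply Theorem 3 with $N$ clients and $PT$ queries per client.

### B. Benign arrivals

The worst-case guarantee need not slow down learning when arrivals are well behaved. Let $\mathcal A$ be any algorithm that serves one model to each group of $K$ consecutive arrivals, where $K$ divides $T$ and $K\le T/\log T$. Let $\mathcal E^{\mathcal A}$ be the mean squared norm of its buffer averages.

**Corollary 5.** If the losses are $L$-smooth with values in $[0,\Delta]$, there is an algorithm with
$$\mathbb E\,\mathcal E_T=O\big(\min\{\mathbb E\,\mathcal E^{\mathcal A},\ L\Delta/\log T\}\big).$$

*Proof.* Run $\mathcal A$, and let $S$ be $K$ times the running sum of the squared norms of its buffer averages. If $S$ exceeds $U=L\Delta T/\log T$, freeze $S$ and run TreeBuff on the remaining arrivals. By Corollary 2, they add $O(U)$ to $T\mathcal E_T$ in conditional expectation. This happens only when $S>U$, so $\mathbb E[T\mathcal E_T]=O(\mathbb ES)$. Finally, $S\le T\mathcal E^{\mathcal A}$, and $S\le U+2L\Delta K\le3U$ by (4). ∎

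Take $\mathcal A$ to be minibatch SGD with $K\approx\sqrt T$. By its standard analysis [23], the resulting algorithm has error $O(L\Delta/\sqrt T)$ for independent, identically distributed arrivals. It keeps the error $O(L\Delta/\log T)$ for all others.

### C. Swap regret and games

The swap regret is $\sup_\varphi\sum_t[F_t(x_t)-F_t(\varphi(x_t))]$, where $\varphi$ ranges over all maps from $\mathbb R^d$ to itself.

**Corollary 6.** For $L/2$-strongly convex losses satisfying Assumption 1, and $d\ge C\log^3(2T)$, the minimax expected swap regret is $\Theta(\Delta T/\log T)$.

*Proof.* Any average $f$ of such losses satisfies $\frac1{2L}\|\nabla f(x)\|^2\le f(x)-\min f\le\frac1L\|\nabla f(x)\|^2$. Applying this to each group in (5) places the swap regret between $T\mathcal E_T/(2L)$ and $T\mathcal E_T/L$. Now use Corollary 2, and Theorem 4 with $B=L\Delta$. ∎

Next, consider a game in which each player $i$ chooses $x^i\in\mathbb R^{d_i}$. Its loss $\ell_i\in[0,\Delta]$ is $L$-smooth in $x^i$, and need not be convex.

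**Corollary 7.** Let all players run TreeBuff with independent randomness, and let $\pi$ be the empirical distribution of $T$ rounds of play. For every player $i$ and every $r>0$,
$$\mathbb E\sup_\varphi\ \mathbb E_{x\sim\pi}\big[\ell_i(x)-\ell_i(\varphi(x^i),x^{-i})\big]\le O\Big(r\sqrt{\frac{L\Delta}{\log T}}\Big)+\frac{Lr^2}2,$$
where $\varphi$ ranges over all maps that move each point by at most $r$.

*Proof.* Player $i$ faces $F_t=\ell_i(\cdot,x_t^{-i})$, which does not depend on its current draw, so Corollary 2 applies. By smoothness, the gain in round $t$ is at most $\langle\nabla F_t(x_t^i),x_t^i-\varphi(x_t^i)\rangle+Lr^2/2$. Grouping rounds by $x_t^i$ and using Cauchy–Schwarz bounds the average of the first term by $r\sqrt{\mathcal E_T}$. Jensen's inequality finishes the proof. ∎

Thus a first-order correlated equilibrium, stable against all local deviations, is learned in a number of rounds that depends on neither the dimensions nor the number of players.

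## V. Conclusion

Under arbitrary client arrivals, the optimal rate of non-convex FL is $\Theta(L\Delta/\log T)$. One hidden state per time scale attains it with quantized and stale updates, and no choice of weights allows a faster rate.

Three questions remain. When $B\ll L\Delta$, our bounds agree in their dependence on $T$ but not on $B$. We have not shown that the dependence on $\omega$ and $\sigma$ is necessary. Finally, our upper bound is for unconstrained models, and its proof does not cover projected steps.

## Appendix A: Additional derivations

**Lemma A.1.** Let $f_0,f_1$ be $L$-smooth, $f=(f_0+f_1)/2$ and $\eta=1/(12L)$. For any $x$ and $\xi$, put $g_i=\nabla f_i(x)$ and $y=x-\eta(g_0+\xi)$. Then
$$\Psi(f_0,x)+\Psi(f_1,y)-2\Psi(f,x)\le\eta\Big(-\tfrac14\|g_0\|^2-\tfrac14\|g_1\|^2+\tfrac74\|\xi\|^2\Big).$$

*Proof.* Let $s=g_0+\xi$. Smoothness gives
$$f_1(y)\le f_1(x)-\eta\langle g_1,s\rangle+\tfrac\eta{24}\|s\|^2 .$$
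It also gives $\|\nabla f_1(y)-g_1\|\le\|s\|/12$, so
$$\|\nabla f_1(y)\|^2\ge\|g_1\|^2-\tfrac1{12}\big(\|g_1\|^2+\|s\|^2\big).$$
Moreover, $2\|\nabla f(x)\|^2=\frac12\|g_0\|^2+\frac12\|g_1\|^2+\langle g_0,g_1\rangle$. When we combine these, the terms $\langle g_0,g_1\rangle$ cancel. This is why no relation between the two halves of a window is needed. The left side of the claim is at most
$$\eta\Big(-\tfrac12\|g_0\|^2-\tfrac5{12}\|g_1\|^2-\langle g_1,\xi\rangle+\tfrac18\|s\|^2\Big).$$
Finally, use $\|s\|^2\le2\|g_0\|^2+2\|\xi\|^2$ and $|\langle g_1,\xi\rangle|\le\frac16\|g_1\|^2+\frac32\|\xi\|^2$. ∎

**Lemma A.2.** With $A=J(1+\omega)+\tau$, every window $I$ satisfies
$$\mathbb E\|\bar g_I-\nabla f_I(x_I)\|^2\le\frac2{|I|}\Big(J(1+\omega)\sigma^2+2LA\,\mathbb Ef_I(x_I)\Big).$$

*Proof.* Let $j$ be the level of $I$, and put $D_t=J\mathbf 1\{j_t=j\}u_t-\nabla F_t(x_I)$. Then
$$|I|\big(\bar g_I-\nabla f_I(x_I)\big)=\sum_{t\in I^-}D_t-\sum_{t\in I\setminus I^-}\nabla F_t(x_I).$$
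For $t\in I$, the model $x_I$ is determined by $\mathcal H_t$, so the $D_t$ are martingale differences. By Assumption 2 and (4),
$$\mathbb E\big[\|D_t\|^2\mid\mathcal H_t\big]\le J(1+\omega)\big(\sigma^2+2LF_t(x_I)\big).$$
Hence the first sum has second moment at most $|I|J(1+\omega)(\sigma^2+2L\,\mathbb Ef_I(x_I))$. By Cauchy–Schwarz and (4), the second sum has squared norm at most $2L\tau|I|f_I(x_I)$. Combine the two with $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

**Lemma A.3.** Let $I$ be a window of level $j$ with $|I|\ge8J^2$. Let $n_I=\sum_{t\in I}\mathbf 1\{j_t=j\}$ and $S_I=\sum_{t\in I}\mathbf 1\{j_t=j\}\nabla F_t(x_I)$. With the convention $0/0=0$,
$$\mathbb E\frac{\|S_I\|^2}{n_I}\le\frac{4|I|}J\mathbb E\|\nabla f_I(x_I)\|^2+8L\,\mathbb Ef_I(x_I)+\frac{|I|}{2J}e^{-J}\,\mathbb E\Gamma_I^2 .$$

*Proof.* The vector $S_I-\frac{|I|}J\nabla f_I(x_I)$ is a sum of martingale differences. By (4), its second moment is at most $\frac{2L|I|}J\mathbb Ef_I(x_I)$. On the event $n_I\ge|I|/(2J)$, we bound the ratio by $\frac{2J}{|I|}\|S_I\|^2$. This gives the first two terms.

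By Assumption 1 and (4), $\|\nabla F_t(x_I)\|\le\Gamma_I$. On the complementary event, the ratio is therefore at most $n_I\Gamma_I^2\le\frac{|I|}{2J}\Gamma_I^2$. The count $n_I$ is binomial with mean $|I|/J$, and is independent of $x_I$. By the Chernoff bound, this event has probability at most $e^{-|I|/(8J)}\le e^{-J}$. ∎

**Lemma A.4.** Let $\gamma\in(0,1]$, and let the vectors be incoherent. At any $x$ with $\|x\|\le4\sqrt M$, each block has fewer than $m$ live links. Moreover, $\|\nabla^2(\chi H_k)\|\le C_0$ everywhere, where $C_0$ depends only on $\chi_0$. With $\beta$ as in (10),
$$0.9\,\mathrm{Id}\preceq\nabla^2G_k\preceq1.1\,\mathrm{Id},\qquad G_k\ge0,\qquad G_k(0)\le2M,\qquad\|\nabla G_k-\nabla G_l\|\le4\sqrt M .$$
The same statements hold for $\tilde G_k$.

*Proof.* By Gershgorin's theorem, the Gram matrix of any set $S$ of at most $2m$ of the vectors has norm at most 2. Hence
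$$\sum_{v\in S}\langle v,x\rangle^2\le2\|x\|^2,\qquad\Big\|\sum_{v\in S}\alpha_vv\Big\|^2\le2\sum_{v\in S}\alpha_v^2. \tag{12}$$
The links of a block involve disjoint pairs of vectors. If $m$ of them were live, (12) would give $m\gamma^2<32M$, contrary to the definition of $m$.

Apply (12) to the vectors of the live links. Since $|\psi(y)|\le|y|$ and $|\sin y|\le|y|$, we get $|H_k(x)|\le\|x\|^2$ and $\|\nabla H_k(x)\|\le2\|x\|$. As a function of its two inner products, each term has a Hessian of norm at most 2, so $\|\nabla^2H_k(x)\|\le4$.

Also, $\|\nabla\chi\|=O(M^{-1/2})$ and $\|\nabla^2\chi\|=O(M^{-1})$, and $\chi$ vanishes for $\|x\|\ge4\sqrt M$. The product rule gives the constant $C_0$, and hence the bounds on $\nabla^2G_k$.

All links are dead at the origin, so
$$\beta\|\nabla(\chi H_k)(x)\|\le0.1\min\{\|x\|,4\sqrt M\}. \tag{13}$$
By (12), $\|z_k\|^2\le2M$. Thus $G_k(0)\le2M$ and $\|\nabla G_k-\nabla G_l\|\le(2\sqrt2+0.8)\sqrt M$. Strong convexity gives $G_k\ge G_k(0)-\|z_k\|^2/1.8\ge0$. Removing links affects none of these steps. ∎

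**Lemma A.5.** Let the vectors be incoherent, with constants as in (10). Let $\mu$ be a probability vector on the blocks, and let $I$ be a node with $\mu(I)\ge1/3$. Write $\mu_-$ and $\mu_+$ for the masses before and after $I$. Let $g$ be $\sum_k\mu_kG_k$ or $\sum_k\mu_k\tilde G_k$, and suppose $\|\nabla g(x)\|\le\gamma$. Then $\|x\|<3\sqrt M$, and:

(a) $\langle a_I,x\rangle\ge1/4$.

(b) If $g=\sum_k\mu_k\tilde G_k$ and $\mu_+\ge1/6$, then $\langle b_I,x\rangle>\gamma$.

(c) If $g=\sum_k\mu_kG_k$, and either $\mu(I)\le2/3$ or $I$ is a leaf with $P=1$, then $|\langle c_I,x\rangle|>\gamma$.

*Proof.* By (13), $0.9\|x\|\le\sqrt{2M}+\gamma$. So $\|x\|<3\sqrt M$, and $\chi=1$ near $x$. Write $y_v=\langle v,x\rangle$. The gradient of block $k$ at $x$ is $x-\sum_v\alpha_{k,v}v$, where $\alpha_{k,v}$ is the sum of the following terms:

- $1$, if $v=a_{I'}$ for a node $I'\ni k$;
- $\beta\psi'(y_v)\sin y_{v'}$, if $(v,v')$ is a link of the block;
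- $\beta\psi(y_u)\cos y_v$, if $(u,v)$ is a link of the block.

Each vector is in at most one link of the block, so the link terms total at most $\beta$ in absolute value. By Lemma A.4, $\sum_v|\alpha_{k,v}|\le M+2\beta m\le2m$. Put $\alpha_v=\sum_k\mu_k\alpha_{k,v}$. Taking the inner product of $\nabla g(x)$ with $v$ and using incoherence, we obtain
$$|y_v-\alpha_v|\le2\gamma\quad\text{for every }v. \tag{14}$$
We now drop the subscript $I$ from $a_I,b_I,c_I$.

(a) By (14), $y_a\ge1/3-\beta-2\gamma\ge1/4$. In particular, $\beta\psi(y_a)\ge\beta\psi_0(1/5)=12\theta$.

(b) By (14), $|y_b|\le\beta+2\gamma$, so $\cos y_b\ge1/2$. If $\mu_+\ge1/6$, the "after" links contribute at least $\theta$ to $\alpha_b$. For $\tilde G_k$ there is no other contribution. Hence $y_b\ge\theta-2\gamma>\gamma$.

(c) Suppose $|y_c|\le\gamma$. Then $\alpha_c\le3\gamma$ by (14), and $\cos y_c\ge1/2$. The vector $c$ is never a tail, so all contributions to $\alpha_c$ are nonnegative. There are three cases.

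- If $I$ is a leaf and $P=1$, the link in $I$ gives $\alpha_c\ge\frac16\beta\psi(y_a)\ge2\theta$.
- If $\mu_-\ge1/6$, the "before" links give $\alpha_c\ge\theta$.
- Otherwise, $\mu_+\ge1/6$ and the link in $I$ is $(b,c)$. As in (b), the "after" links contribute at least $\theta$ to $\alpha_b$. The link in $I$ contributes at least $-\beta|y_c|\ge-\gamma$. So $y_b\ge\theta-3\gamma$, and $\psi(y_b)\ge\psi_0(\theta/2)$. The link in $I$ then gives $\alpha_c\ge\frac16\beta\psi_0(\theta/2)=\theta'$.

In each case $\alpha_c\ge8\gamma$, a contradiction. ∎

## Appendix B: Algorithm pseudocode

**TreeBuff-server**

1. Set $\hat x_j\leftarrow x^0$ and $h_j\leftarrow0$ for $j=1,\dots,J$.
2. For $t=1,\dots,W_1$:
   - Draw $j_t$ uniformly from $\{1,\dots,J\}$ and send it to the arriving client.
   - Add each newly received update $u_{t'}$ to $h_{j_{t'}}$, unless $t'$ is among the last $\tau$ arrivals of its window of level $j_{t'}$.
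   - If $t<W_1$ and $W$ divides $t$:
     - Let $j$ be the smallest level such that $W_j$ divides $t$. Set $\bar g\leftarrow Jh_j/W_j$ and $s\leftarrow0$.
     - Repeat $\lceil5/\delta_s\rceil$ times: broadcast $j$ and $q=Q_s(\bar g-s)$, and set $s\leftarrow s+q$.
     - For all $k\ge j$, set $\hat x_k\leftarrow\hat x_{j-1}-\eta s$ and $h_k\leftarrow0$.
3. Serve $x^0$ to any remaining arrivals.

**TreeBuff-client.** On receiving $j_t$, compute a stochastic gradient at $\hat x_{j_t}$, quantize it, and send it to the server.

**TreeBuff-client-background.** Sum the messages $q$ of each broadcast to obtain $s$, and update $\hat x_j,\dots,\hat x_J$ as the server does.
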